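# Limit laws of U-statistics with varying kernels: infinite divisibility under a sharp tail condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

The orthogonal series estimator of a density-weighted average derivative is a U-statistic whose kernel changes with the sample size. We study such statistics, of any fixed order, in i.i.d. observations. Without moment assumptions on the kernels, we show that a limit $W$ is infinitely divisible whenever $-\log P(|W|>x)/(x\log x)^{2/3}\to\infty$. This threshold is sharp for every order greater than one. When the variances converge to that of $W$, we give necessary and sufficient conditions for convergence to any law with such tails.

*Keywords:* U-statistics; Triangular arrays; Infinite divisibility; Poisson chaos; Orthogonal series method

## 1. Introduction

Powell et al. (1989) estimated the density-weighted average derivative of a regression function by the kernel method, and Prakasa Rao (1995) did so by orthogonal series. For i.i.d. pairs $(X_i,Y_i)$ and an orthonormal basis $\{e_l\}$, the series estimator is

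$$\hat\delta_N=-\frac{2}{N(N-1)}\sum_{i\ne j}\ \sum_{l\le q(N)}Y_i\,e_l'(X_i)\,e_l(X_j).\tag{1.1}$$

Prakasa Rao proved consistency. He left open the limiting behaviour of $\hat\delta_N-E\hat\delta_N$, for want of a suitable limit theorem for exchangeable arrays.

For sums of independent, asymptotically negligible variables, such a question has two classical answers. Khintchine's theorem says that the possible limits are the infinitely divisible laws, and Gnedenko's theorem says when each of them occurs (Gnedenko and Kolmogorov, 1954). We seek both answers for statistics of the type (1.1).

Fix $m\ge1$. For each $N$, let $\xi_1,\dots,\xi_N$ be i.i.d. with law $\mu_N$ on a standard Borel space, let $h_N$ be a symmetric measurable function, and put

$$U_N=\sum_{i_1<\dots<i_m\le N}h_N(\xi_{i_1},\dots,\xi_{i_m}).\tag{1.2}$$

Centring and norming constants are absorbed in $h_N$.

Sufficient conditions for normal limits were given by Hall (1984), de Jong (1990) and Döbler and Peccati (2019), and for the kernel analogue of (1.1) by Cattaneo et al. (2014). Silverman and Brown (1978) and Jammalamadaka and Janson (1986) gave sufficient conditions for Poisson and other infinitely divisible limits. Zheng (2026) and Milesis and Zheng (2026) obtained moment criteria for Poisson and gamma limits on Poisson chaos. Bhattacharya et al. (2021) described the limits of sparse Bernoulli quadratic forms. Herry et al. (2024) described the limits of polynomials in i.i.d. variables with a fixed law, and raised the corresponding question for Poisson chaos.

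Khintchine's theorem fails for $m\ge2$. We show that it can fail only for limits with heavy tails. Write $\|W\|_p=(E|W|^p)^{1/p}$, and consider the conditions

(A1) $\displaystyle\liminf_{p\to\infty}\ \frac{\log p}{p^{3/2}}\,\|W\|_p=0$;

(A2) $EU_N=0$ and $EU_N^2\to EW^2$.

Integrating the tail shows that (A1) holds if $-\log P(|W|>x)/(x\log x)^{2/3}\to\infty$. It therefore covers every law with a finite exponential moment, including the Poisson, gamma and weighted chi-square laws.

Theorem 1 states that a limit of (1.2) satisfying (A1) is infinitely divisible. Theorem 2 gives, under (A1) and (A2), necessary and sufficient conditions for $U_N\Rightarrow W$. In Section 3 we show that (A1) is sharp and return to (1.1).

The proof isolates the smallest groups of observations that can move the statistic, which we call roots. If roots interacted with each other, or with a common Gaussian component, then inserting $p/\log p$ of them would force $\|W\|_p\ge cp^{3/2}/\log p$. Under (A1) they therefore contribute an independent compound Poisson term. What remains behaves like a Gaussian polynomial, and (A1) restricts it to degree two.

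Several tools are borrowed. The function $r$ below is the Poisson form of the generalized influences of Keevash et al. (2024). Step 3 is a decoupling argument in the manner of Kwapień (1987), and the end of Step 6 adapts the Chen–Stein method.

## 2. Limiting behaviour of the statistic

Limits are taken as $N\to\infty$ through any infinite set of integers, and dependence on $N$ is usually suppressed. The positive constants $c,C$ depend neither on $N$ nor on $p$.

### Step 1: Poisson polynomials

For the standard facts used here, see Last and Penrose (2018). Let $\eta$ be a Poisson process with finite non-atomic intensity $\nu$, regarded as a finite set. For a function $g$ of finite sets, put

$$\int g(S)\,dS=\sum_{j\ge0}\frac1{j!}\int g(\{x_1,\dots,x_j\})\,d\nu^j,\qquad \|g\|^2=\int g^2\,dS .$$

We use the identities

$$\int\sum_{T\subset S}g(T,S\setminus T)\,dS=\iint g(T,T')\,dT\,dT',\qquad E\sum_{S\subset\eta}g(S,\eta\setminus S)=\int Eg(S,\eta)\,dS.\tag{2.1}$$

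The second is Mecke's formula.

Let $\|f\|<\infty$, with $f(S)=0$ unless $1\le|S|\le m$, and let $f_j$ be its restriction to sets of size $j$. For a signed measure $\zeta$, write $f\langle\zeta\rangle=\sum_j(j!)^{-1}\int f_j\,d\zeta^j$, where the integrals are over distinct points. Put

$$F=I(f)=f\langle\eta-\nu\rangle,\qquad D_SF=I(f(S\cup\cdot)),$$

$$r(S)=E(D_SF)^2=\int f(S\cup T)^2\,dT .$$

The map $I$ is an isometry into $L^2$, and $F(\eta\cup A)=\sum_{S\subset A}D_SF(\eta)$. By (2.1),

$$\int r(T\cup S)\,dS\le2^mr(T).\tag{2.2}$$

### Step 2: Reduction to Poisson polynomials

*Case (i): (A2) holds.* We may assume that $\mu_N$ has no atoms, by adjoining a uniform coordinate. Write the Hoeffding decomposition as

$$U_N=\sum_{j=1}^m\ \sum_{i_1<\dots<i_j}f_j(\xi_{i_1},\dots,\xi_{i_j}),$$

and take $\nu=N\mu_N$. Then $F=I(f)$ is the same sum over $N'$ observations, where $N'$ is Poisson with mean $N$. As in Dynkin and Mandelbaum (1983), orthogonality gives

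$$E(F-U_N)^2=\sum_jE\left|\binom{N'}j-\binom Nj\right|Ef_j^2=O(N^{-1/2}).\tag{2.3}$$

*Case (ii): $U_N\Rightarrow W$ and $EW^4<\infty$, with no assumption on $h_N$.* We construct variables $I(f)$ with uniformly integrable squares that converge in law to $W-EW$.

Fix an integer $K\ge4$ and extend the sample to size $M=KN$. Let $E_*$ denote expectation given this sample. For $x\in\{0,1\}^M$, put

$$H(x)=\sum_{|J|=m}h_N(\xi_J)\prod_{i\in J}x_i .$$

Let $\omega^{n}$ be the indicator of the first $n$ elements of a random permutation of $\{1,\dots,M\}$. Taking $n$ binomial gives a vector $\omega_\theta$ of independent Bernoulli($\theta$) variables. Define

$$\alpha_j=\sum_{|S|=j}\Big(\sum_{J\supset S}h_N(\xi_J)\Big)^2,\qquad \alpha=\sum_{j=0}^m\alpha_j,\qquad \beta_l=\sum_{|J\cap J'|=l}h_N(\xi_J)h_N(\xi_{J'}).$$

Since $\alpha_j=\sum_l\binom lj\beta_l$, we have $|\beta_l|\le C\alpha$. For $0\le n\le n'\le M$, the quantity $E_*(H(\omega^{n'})-H(\omega^n))^2$ is a combination of the $\beta_l$. Its coefficients are probabilities, each at most $m(n'-n)/M$. Hence

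$$E_*(H(\omega^{n'})-H(\omega^n))^2\le C\alpha(n'-n)/M.\tag{2.4}$$

Expanding in the variables $x_i-\theta$ gives

$$E_*H(\omega_\theta)^2=\sum_j\theta^{2m-j}(1-\theta)^j\alpha_j .$$

By hypercontractivity, the conditional $L^8$ norm of $H(\omega_\theta)$ is at most $C(m,\theta)$ times its conditional $L^2$ norm (O'Donnell, 2014, Chapter 10). The Paley–Zygmund inequality then shows that $|H(\omega_{1/2})|\ge c\sqrt\alpha$ with conditional probability at least $c$. The probability that $\omega_{1/2}$ has fewer than $N$ ones tends to zero. So $E_*|H(\omega^n)|\ge c\sqrt\alpha$ for some $n\ge N$. Also

$$E_*\big(H(\omega^N)\mid\omega^n\big)=\binom Nm\binom nm^{-1}H(\omega^n),$$

whence $E_*|H(\omega^N)|\ge c_K\sqrt\alpha$. By (2.4) with $n=0$ and Paley–Zygmund again, $|H(\omega^N)|\ge c_K\sqrt\alpha$ with conditional probability at least $c_K$.

Now $H(\omega^N)$ has the law of $U_N$. It follows that $\alpha$ is tight. By (2.4), $H(\omega_{1/K})-H(\omega^N)\to0$ in probability.

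The variable $E_*e^{itH(\omega^N)}$ is a U-statistic of order $N$ in $KN$ observations, with kernel bounded by one. Its variance is at most $1/K$ (Hoeffding, 1948). Thus, for large $N$, with probability at least $3/4$,

$$\int\big|E_*e^{itH(\omega_{1/K})}-Ee^{itW}\big|e^{-t^2}dt\le8K^{-1/2}.\tag{2.5}$$

Moreover,

$$E_*H(\omega_{1/K})^4\le E_*(|H(\omega_{1/K})|\wedge A)^4+C_KA^{-4}\alpha^4 .$$

Choose $A$ large and then $N$ large. By Markov's inequality and tightness, the right side is at most $4EW^4+2$ with probability at least $1/2$. Fix a sample for which both this bound and (2.5) hold. As $K\to\infty$, we obtain Bernoulli polynomials that converge in law to $W$ and have bounded fourth moments.

Finally, realize the Bernoulli variables as $x_i=1(\eta(A_i)>0)$, where the $A_i$ are disjoint and $1-e^{-\nu(A_i)}=1/K$. In the orthogonal expansion of $H$, replace $x_i-1/K$ by $\eta(A_i)-\nu(A_i)$. These two variables have variances of order $1/K$, and their difference has variance $O(K^{-2})$. The polynomial therefore changes by $O(K^{-1/2})$ in $L^2$. Subtracting its mean completes the construction.

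*In Steps 3–6, $F=I(f)$ is a sequence for which $F^2$ is uniformly integrable.*

### Step 3: Decoupling

For a sequence $T=(T_N)$ of random variables, define

$$[T]_p=\lim_{A\to\infty}\limsup_N\big\||T_N|\wedge A\big\|_p .$$

This is a seminorm. It equals $\|W\|_p$ if $T_N\Rightarrow W$, and it is at least $x\limsup_N P(|T_N|\ge x)^{1/p}$. For sequences bounded in $L^2$, conditional expectation does not increase it. To see this, apply Jensen's inequality to $T_N$ truncated at a level $A'$, and note that the remainder is $O(1/A')$ in $L^1$.

Let $\eta_1=\eta,\eta_2,\eta_3$ be independent copies of $\eta$. If $u_l\ge0$ and $\sum u_l\le1$, then $f\langle\sum u_l(\eta_l-\nu)\rangle$ is a conditional expectation of a copy of $F$. Indeed, retain each point of $\eta_l$ with probability $u_l$, and add a fresh Poisson process of intensity $(1-\sum u_l)\nu$.

This expression is a polynomial in $u$ of degree at most $m$. By interpolation, each of its coefficients is a fixed linear combination of such conditional expectations. Put $\zeta=\eta_2-\eta_3$. At $u=(1,v,-v)$ the polynomial equals

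$$\sum_{S\subset\eta_2\cup\eta_3}v^{|S|}(-1)^{|S\cap\eta_3|}D_SF(\eta).$$

The coefficient of $v$ gives

$$[G]_p\le C[F]_p,\qquad\text{where }\ G(\eta)=\int D_xF(\eta)\,\zeta(dx).\tag{2.6}$$

Next take $v=1$, square, and average over the assignment of the points of $\eta_2\cup\eta_3$ to the two processes. This shows that $Q=\sum_{S\subset\eta_2}(D_SF(\eta))^2$ is uniformly integrable. Conditioning on $\eta$ or on $\eta_2$, we find that

$$\int(D_SF)^2dS\quad\text{and}\quad\sum_{S\subset\eta}r(S)\quad\text{are uniformly integrable.}\tag{2.7}$$

By Mecke's formula, we also have

$$\sup_N\int E\big[(D_SF)^2;|D_SF|>A\big]dS\le\sup_NE[Q;Q>A^2]\to0\quad\text{as }A\to\infty.\tag{2.8}$$

### Step 4: Roots

Fix $0<\rho<1$ and put $\rho_s=\rho^{4^{m-s}}$ for $1\le s\le m$. Call a set $S$ with $1\le|S|\le m$ *heavy* if $r(S)>\rho_{|S|}$. A *root* is a minimal heavy set. Let $\mathcal R$ be the family of roots and $n(S)$ the number of roots contained in $S$. Sums and integrals in $R$ or $R'$ are always over $\mathcal R$. Put

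$$f^0=f\,1(n=0),\qquad F^0=I(f^0),\qquad w(T)=\int1_{\mathcal R}(T\cup T')\,dT',\qquad\Lambda=w(\emptyset).$$

By (2.2), the roots of size $s$ have measure at most $C/\rho_s$. A non-empty proper subset $T$ of a root is not heavy, so

$$w(T)\le2^m\rho_{|T|}/\rho_{|T|+1}=2^m\rho_{|T|+1}^3.\tag{2.9}$$

For non-empty $T$, the quantity $E(D_TF^0)^2$ vanishes if $T$ contains a root, and is at most $\rho_{|T|}$ otherwise. It follows that

$$\int\sum_{\emptyset\ne T\subsetneq R}w(T)\,dR\le C\rho^2,\qquad\int E|F^0(\eta\cup R)-F^0(\eta)|\,dR\le C\rho,\tag{2.10}$$

with $C$ independent of $\rho$. The first integrand is the expected number of other roots in $\eta\cup R$ that meet $R$. Thus $\eta$ contains two overlapping roots with probability at most $C\rho^2$.

We now bound the cost of inserting roots. Let $Z=\sum_{T\subset\eta}w(T)$. By (2.1), for $\Phi\ge0$,

$$\int E\sum_{T_1\subset R_1,\dots,T_k\subset R_k}\Phi(\eta\cup T_1\cup\dots\cup T_k)\,dR_1\cdots dR_k\le E[\Phi(\eta)Z^k].\tag{2.11}$$

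Furthermore,

$$EZ^k\le(C_\rho k^m)^k.\tag{2.12}$$

To prove (2.12), note that $\int w(T\cup S)\,dS\le2^mw(T)\le C_\rho$, and that $w$ vanishes on sets of size above $m$. If $z_j(l)=\sup_{|A|\le l}EZ(\eta\cup A)^j$, Mecke's formula gives $z_j(l)\le C_\rho(l+1)^mz_{j-1}(l+m)$. Iterating gives (2.12).

### Step 5: Light tails exclude interaction

Write

$$V_R(x)=D_{R\cup\{x\}}F,\qquad g_\varepsilon(x)=\int1(|V_R(x)|>\varepsilon)\,dR .$$

Inner products and norms of functions of $x$ are those of $L^2(\nu)$. We show that if $F\Rightarrow W$ and (A1) holds, then

(C1) $\displaystyle\iint E|\langle V_R,V_{R'}\rangle|\,dR\,dR'\to0$ for every $\rho$;

(C2) $\displaystyle E\int g_\varepsilon^2\,d\nu\to0$ for every $\rho$ and every $\varepsilon>0$.

In this step constants may depend on $\rho$ and $\varepsilon$. Both quantities are at most $C\Lambda$. Passing to subsequences, we may therefore assume $\Lambda\ge c$.

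Let $R_0,R_1,\dots$ be independent with law $\pi=dR/\Lambda$, and independent of $(\eta,\zeta)$. Let $p$ be a large even integer and put $k=\lfloor p/\log p\rfloor$. Let $G^*$ be the maximum of $|G(\eta\cup A)|$ over $A\subset R_1\cup\dots\cup R_k$. By (2.11), the Cauchy–Schwarz inequality, (2.12) and (2.6),

$$[G^*]_p\le(Ck^m)^{k/p}[G]_{2p}\le C\|W\|_{2p}.$$

Consider the indices $1\le i\le k$ for which $R_i$ has a given size $s$ and $D_{R_i}G=\int V_{R_i}d\zeta$ has a given sign. Select each of these roots with probability $v$, and form $A$ by retaining each point of a selected root with probability $u$. The average of $G(\eta\cup A)$ is a polynomial of degree at most $m$ in each of $u$ and $v$. It is bounded by $G^*$ on $[0,1]^2$, so its coefficients are bounded by $CG^*$. The coefficient of $vu^s$ is the sum of the $D_{R_i}G$ under consideration. Summing over sizes and signs, we obtain

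$$\Big[\sum_{i=1}^k\Big|\int V_{R_i}\,d\zeta\Big|\Big]_p\le C\|W\|_{2p}.\tag{2.13}$$

By (A1), the right side is $o(k\sqrt p)$ along a sequence of even integers $p$.

*Proof of (C1).* Put

$$y=\int\operatorname{sign}\langle V_R,V_{R_0}\rangle\,V_R\,\pi(dR).$$

Attach these signs to the terms in (2.13) and average over $R_1,\dots,R_k$. This gives $[\int y\,d\zeta]_p\le C\|W\|_{2p}/k$.

The same bound holds for $y_A=y\,1(|y|\le A)\,1(\|y\|\le A)$. Indeed, $2y_A-y$ differs from $y$ only in signs, so its integral against $\zeta$ has the same law as that of $y$.

Given $(\eta,R_0)$, the odd cumulants of $\int y_Ad\zeta$ vanish, and the even ones are $2\int y_A^jd\nu\in[0,2A^j]$. All its moments are therefore bounded in $N$, and its $p$th conditional moment is at least $(p-1)!!\,\|y_A\|^p$. Hence

$$\limsup_NE\|y_A\|\le C\|W\|_{2p}/(k\sqrt p).$$

The left side does not depend on $p$, so it is zero.

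By convexity, $y^21(|y|>A)\le4\int(|V_R|-A/2)_+^2\,\pi(dR)$. Also $\|y\|^2\le C\int(D_SF)^2dS$. By (2.7) and (2.8) we may remove the truncation and conclude that $E\|y\|^2\to0$. The expression in (C1) equals $\Lambda^2E\langle y,V_{R_0}\rangle$, and so tends to zero.

*Proof of (C2).* We have $g_\varepsilon\le\Lambda$, and $\int g_\varepsilon d\nu$ is uniformly integrable by (2.7). It therefore suffices to show that $\nu\{g_\varepsilon>\gamma\}\to0$ in probability for each $\gamma>0$. Suppose not. Then, for some $\gamma>0$ and along a subsequence,

$$P\big(\nu\{g_\varepsilon>\gamma\}>\gamma\big)>\gamma .$$

Let $\sigma_i$ be independent random signs, and put $v(x)=\sum_{i=1}^k\sigma_iV_{R_i}(x)$.

Fix $\eta$ and a point $x$ with $g_\varepsilon(x)>\gamma$. For large $k$, with probability at least $1/2$, at least $ck$ of the terms of $v(x)$ exceed $\varepsilon$ in modulus. Divide the terms into $\lfloor\log k\rfloor$ groups, each containing at least $c'k/\log k$ such terms. By Paley–Zygmund, a Rademacher sum is at least half its standard deviation with probability at least $3/32$. Requiring this in every group gives, for large $k$,

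$$P\big(|v(x)|\ge b\mid\eta\big)\ge k^{-3},\qquad b=c''\sqrt{k\log k}.$$

The proportion of $\{g_\varepsilon>\gamma\}$ on which $|v|\ge b$ thus has conditional mean at least $k^{-3}$. Hence, with probability at least $\gamma k^{-3}/2$,

$$\nu\{|v|\ge b\}\ge\gamma k^{-3}/2 .$$

On this event, $\zeta$ has at least $k$ atoms in $\{|v|\ge b\}$ with conditional probability at least $k^{-5k}$. With further probability at least $2^{-k-1}$, $k$ specified atoms among them have the sign of $v$ and all the other atoms together contribute a non-negative amount. Therefore $P(\int v\,d\zeta\ge kb)\ge k^{-6k}$, and

$$\Big[\int v\,d\zeta\Big]_p\ge e^{-6}kb\ge ck\sqrt p$$

for all large $p$. This contradicts (2.13).

### Step 6: Factorization of the characteristic function

Assume (C1) and (C2), and put

$$\Psi_1(t)=\int E\big(e^{itD_RF}-1-itD_RF\big)\,dR.\tag{2.14}$$

This is the exponent of a centred compound Poisson law, whose variance is at most $2^m\|f\|^2$. We show that, for each $t$,

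$$\lim_{\rho\to0}\limsup_N\big|Ee^{itF}-e^{\Psi_1(t)}Ee^{itF^0}\big|=0.\tag{2.15}$$

First, for $\phi(x)=x$ and for $\phi(x)=e^{itx}$,

$$\operatorname{var}\int\phi(D_RF)\,dR\to0.\tag{2.16}$$

By the Poincaré inequality for Poisson processes, this variance is at most

$$E\int\Big|\int\{\phi(D_RF+V_R(x))-\phi(D_RF)\}\,dR\Big|^2\nu(dx).$$

The contribution of the linear Taylor term tends to zero by (C1). The Taylor remainder is at most a constant times

$$|V|(|V|\wedge1)\le\varepsilon|V|+A\,1(|V|>\varepsilon)+|V|\,1(|V|>A),\qquad V=V_R(x).$$

Its contribution is therefore at most a constant times

$$\varepsilon^2\Lambda+A^2E\int g_\varepsilon^2\,d\nu+\Lambda\int E[(D_SF)^2;|D_SF|>A]\,dS .$$

Now (2.16) follows from (C2) and (2.8).

Second,

$$\iint E\Big[1\wedge\max_{T\subset R'}|D_RF(\eta\cup T)-D_RF(\eta)|\Big]dR\,dR'\to0.\tag{2.17}$$

To see this, let $g^*$ be the maximum over $x\in\eta$ of $g_\varepsilon(x)$ evaluated at the configuration $\eta\setminus\{x\}$. By Mecke's formula and (C2), $E(g^*)^2\to0$. Add the points of $T$ one at a time and apply (2.11) with $k=1$. This bounds (2.17) by $m2^m\varepsilon\Lambda^2+mE(g^*Z)$, which suffices by (2.12).

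The variable $D_{R\cup R'}F$ is an alternating sum of the differences in (2.17). With (2.8), this yields $\iint r(R\cup R')\,dR\,dR'\to0$. Separating disjoint from overlapping pairs of roots, we have

$$\int f^21(n\ge2)\,dS\le\iint r(R\cup R')\,dR\,dR'+E\Big[\sum_{S\subset\eta}f(S)^2;\ \eta\text{ contains overlapping roots}\Big].$$

Since $f^2\le r$, (2.7) and (2.10) give

$$\lim_{\rho\to0}\limsup_N\|f\,1(n\ge2)\|=0.\tag{2.18}$$

Now let $L=\sum_{R\subset\eta}D_RF(\eta\setminus R)$. Writing $\eta=(\eta-\nu)+\nu$ in each coordinate of $R$ shows that $L=I(\ell)$, where

$$\ell(S)=\sum_{T\subset S}\int1_{\mathcal R}(T\cup T')f(S\cup T')\,dT'.$$

The terms with $T'=\emptyset$ give $nf$. Those with $T=\emptyset$ give the kernel of $\int D_RF\,dR$. By Cauchy–Schwarz and (2.9), the square of the sum of the remaining terms is at most $C\rho^3r(S)$. Also $f-f^0=nf-(n-1)_+f$. Hence (2.16) and (2.18) imply

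$$\lim_{\rho\to0}\limsup_N\Big\|F-F^0-L+\int ED_RF\,dR\Big\|_2=0.\tag{2.19}$$

Put $z_R=e^{itD_RF}-1$ and $\kappa=\int Ez_R\,dR$. For $0\le u\le1$, let

$$\Phi_u=e^{itF^0}\prod_{R\subset\eta}\big(1+uz_R(\eta\setminus R)\big),\qquad\psi(u)=E\Phi_u .$$

Every factor has modulus at most one. By Mecke's formula,

$$\psi'(u)=\int E\Big[z_R(\eta)\,e^{itF^0(\eta\cup R)}\prod_{R'\subset\eta\cup R,\ R'\ne R}\big(1+uz_{R'}((\eta\cup R)\setminus R')\big)\Big]dR .$$

Discard the roots $R'$ that meet $R$, and replace $F^0(\eta\cup R)$ by $F^0(\eta)$. By (2.10), this costs $O(\rho)$. Then remove $R$ from the arguments of the remaining factors, which costs $o(1)$ by (2.17). What is left is $E[\Phi_u\int z_R\,dR]$, and this equals $\kappa\psi(u)+o(1)$ by (2.16).

These estimates are uniform in $u$, and $\operatorname{Re}\kappa\le0$. Solving the differential equation gives

$$\psi(1)=e^\kappa\psi(0)+O(\rho)+o(1).$$

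Together with (2.19), this proves (2.15).

### Step 7: The part without roots

Define

$$\tau=\sup\iiint f^0(S_1\cup S_2\cup S_3)\,u_1(S_1)u_2(S_2)u_3(S_3)\,dS_1\,dS_2\,dS_3,$$

where the supremum is over $\|u_i\|\le1$ with $u_i(\emptyset)=0$. Let $B$ be the self-adjoint operator with kernel $f^0(S\cup T)$, acting on functions of non-empty sets. Let $\lambda_j$ be its non-zero eigenvalues, and let $a_j$ be the coordinates of $f^0$ along corresponding orthonormal eigenfunctions. Then $\sum\lambda_j^2\le2^m\|f\|^2$ and $\sum a_j^2\le\|f\|^2$. Put

$$\Psi_0(t)=-\frac{t^2}2\|f^0\|^2-\frac12\sum_j\Big\{\log(1-it\lambda_j)+it\lambda_j-\frac{t^2\lambda_j^2}2+\frac{it^3\lambda_ja_j^2}{1-it\lambda_j}\Big\}.\tag{2.20}$$

In this step $\|f\|$ is bounded and $\rho=\rho(N)\to0$. We prove two assertions.

(a) If $F^0\Rightarrow W^0$ and $W^0$ satisfies (A1), then $\tau\to0$.

(b) If $\tau\to0$, then $Ee^{itF^0}-e^{\Psi_0(t)}\to0$ for all $t$, and every limit law of $F^0$ is infinitely divisible.

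We use the diagram formula (Peccati and Taqqu, 2011; Last et al., 2014). For a bounded kernel $g$ supported on sets of sizes $1,\dots,m$, it gives the $l$th cumulant of $I(g)$, $l\ge2$, as

$$\sum_{\mathcal E}\int\prod_{v=1}^lg\Big(\bigcup_{e\ni v}S_e\Big)\prod_{e\in\mathcal E}dS_e .\tag{2.21}$$

Here $\mathcal E$ runs over the connected hypergraphs on $\{1,\dots,l\}$ with distinct edges of size at least two, and the $S_e$ are non-empty. For the Gaussian multiple integrals with the same kernels, the same formula holds with ordinary graphs only.

Fix the sizes of the $S_e$. Each term becomes an integral of a product in which every variable occurs in at least two factors. For a factor $g_1$, let $\|g_1\|_*$ be the supremum of its $L^2$ norms when any subset of its variables is held fixed.

Two factors $g_1,g_2$ can be merged into $\int g_1g_2\,dz$, where $z$ consists of the common variables that occur in no other factor. Let $y$ denote their other common variables. Apply Cauchy–Schwarz in $z$, and take the supremum over $y$ in the first factor. This gives

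$$\Big\|\int g_1g_2\,dz\Big\|_*\le\|g_1\|_*\|g_2\|_*.\tag{2.22}$$

If $y$ is non-empty, only norms of $g_1$ with at least one variable fixed are needed.

For $g=f^0$, all the norms are bounded, and those with a variable fixed are $O(\sqrt\rho)$. Repeated merging shows that every term of (2.21) is bounded. A term with an edge of size at least three is $O(\sqrt\rho)$, as we see by merging two vertices of that edge first. Thus every moment of $F^0$ is bounded, and differs by $o(1)$ from the same moment of its Gaussian counterpart $\tilde F^0$.

*Proof of (a).* We use the lower bound of Latała (2006), in the form of Adamczak and Wolff (2015, Theorem 1.3). Let $P$ be a polynomial of degree at most $m$ in independent standard normal variables. Split the indices of the tensor $E\nabla^jP$ into $d$ blocks. Then $\|P-EP\|_p$ is at least $c_mp^{d/2}$ times the norm of the resulting $d$-linear form, for all $p\ge2$.

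Taking $d=3$ and approximating the kernels in $L^2$, we get $\|\tilde F^0\|_p\ge cp^{3/2}\tau$. Hence $\limsup_N\tau\le Cp^{-3/2}\|W^0\|_p$ for even $p$, which proves (a).

*Proof of (b).* By Cauchy–Schwarz, a graph term is bounded by the product of the $L^2$ norms of its factors. Suppose that a vertex $v$ has at least three neighbours, and fix an integer $d$.

For each edge $e=\{v,v'\}$, regard the factor at $v'$ as a Hilbert–Schmidt operator on functions of the variables of $e$. Project the factor at $v$, in these variables, onto the first $d$ singular vectors of that operator. On their orthogonal complement the operator has norm $O(d^{-1/2})$. Contracting $e$ first shows that the term changes by $O(d^{-1/2})$.

After all these projections, the factor at $v$ has at most $d^m$ coordinates, each $O(\tau)$. The term is therefore $O(d^{-1/2}+d^{m/2}\tau)$. Since $d$ is arbitrary, it tends to zero.

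Only cycles and paths remain. For $l\ge3$, the $l$th cumulant of $F^0$ is thus

$$\frac{(l-1)!}2\sum_j\lambda_j^l+\frac{l!}2\sum_j\lambda_j^{l-2}a_j^2+o(1).$$

The leading terms are the coefficients of $(it)^l/l!$ in $\Psi_0$. The functions $\Psi_0$ are analytic and locally bounded, uniformly in $N$, in a strip around the real axis.

Take any subsequence along which $F^0\Rightarrow W^0$ and $\Psi_0\to\Psi$. The moments of $W^0$ are given by the Taylor series of $e^\Psi$. Its characteristic function is therefore analytic in a strip, and equals $e^\Psi$ on the real line. This proves the first part of (b).

Direct integration gives

$$\Psi_0(t)=-\frac{s_Nt^2}2+\int\frac{e^{itx}-1-itx}{x^2}\,M_N(dx),$$

where

$$M_N(dx)=\sum_j\Big(\frac{|x|}2+\frac{a_j^2x^2}{2|\lambda_j|^3}\Big)e^{-x/\lambda_j}1(x\lambda_j>0)\,dx,\qquad s_N=\|f^0\|^2-M_N(\mathbb R).$$

The measures $M_N$ have bounded masses and bounded second moments. So $\Psi$ has the same form, with a finite positive measure $M$ and a real number $s$. Absorb any atom of $M$ at zero into $s$. The integral is then $o(t^2)$ as $t\to\infty$, and $|e^{\Psi}|\le1$ forces $s\ge0$. This is Kolmogorov's representation of an infinitely divisible law, and (b) is proved.

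We can now state the results.

**Theorem 1.** *Let $U_N$ be given by (1.2), with $m$ fixed and $\mu_N,h_N$ arbitrary. If $U_N\Rightarrow W$ and $W$ satisfies* (A1), *then $W$ is infinitely divisible.*

**Theorem 2.** *Assume* (A1) *and* (A2). *Let $f$ consist of the Hoeffding kernels of $U_N$, with $\nu=N\mu_N$, as in Step 2. Then $U_N\Rightarrow W$ if and only if* (C1), (C2) *and the following conditions hold:*

(C3) $\displaystyle\lim_{A\to\infty}\limsup_N\int r\,1(r>A)\,dS=0$;

(C4) $\displaystyle\lim_{\rho\to0}\limsup_N\tau=0$;

(C5) $\displaystyle\lim_{\rho\to0}\limsup_N\big|e^{\Psi_0(t)+\Psi_1(t)}-Ee^{itW}\big|=0$ *for every $t$.*

**Proof of Theorem 1.** By Case (ii) of Step 2, we may assume that $EW=0$, that $F\Rightarrow W$ and that $F^2$ is uniformly integrable. Steps 5 and 6 give (2.15).

Consider any sequence of pairs $(N,\rho)$, with $N\to\infty$ and $\rho\to0$, along which the difference in (2.15) tends to zero for all rational $t$. Such sequences exist by a diagonal argument. Along a subsequence, $F^0\Rightarrow W^0$, and the laws with exponent $\Psi_1$ converge to that of a centred infinitely divisible variable $W^1$.

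Thus $W$ has the law of $W^0+W^1$, with independent summands. Jensen's inequality gives $\|W^0\|_p\le\|W\|_p$. By Step 7, $\tau\to0$ and $W^0$ is infinitely divisible. Hence so is $W$. ∎

**Proof of Theorem 2.** By (2.3), we may replace $U_N$ by $F$.

Suppose that $F\Rightarrow W$. By (A2), $F^2$ is uniformly integrable, and Step 5 gives (C1) and (C2). Condition (C3) follows from (2.8), since

$$r(S)\,1(r(S)>2A)\le2E\big((D_SF)^2-A\big)_+ .$$

If (C4) or (C5) failed, we could choose the pairs $(N,\rho)$ in the preceding proof so that the offending quantity stayed bounded away from zero. This would contradict Step 7.

Conversely, assume (C1)–(C5). Let $f^A(S)=f(S)$ if $r(T)\le A$ for all $T\subset S$, and let $f^A(S)=0$ otherwise. Then $\|f-f^A\|^2\le\int r1(r>A)\,dS$. By (2.21) and (2.22), $I(f^A)$ has bounded fourth moments for each $A$. So (C3) makes $F^2$ uniformly integrable, and (2.15) holds.

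Fix $t$, and let $\rho\to0$ so slowly that the quantities in (2.15), (C4) and (C5) tend to zero. Step 7(b) then gives $Ee^{itF}\to Ee^{itW}$. ∎

## 3. Remarks

*Sharpness of* (A1). Let $\xi_i=(\omega_i,v_i)$ have independent coordinates, where $\omega_i$ is Bernoulli($\lambda/N$) and $v_i$ is uniform on $\{0,1\}^N$. Consider

$$U_N=\sum_{i<j}\omega_i\omega_j(-1)^{v_i\cdot v_j}.$$

If $v_1,\dots,v_{j-1}$ are linearly independent modulo 2, their products with $v_j$ are independent fair bits. Hence

$$U_N\Rightarrow W=\sum_{i<j\le\Pi}\sigma_{ij},$$

where $\Pi$ is Poisson($\lambda$) and the $\sigma_{ij}$ are independent signs. Khintchine's inequality gives

$$\|W\|_p\le\sqrt p\,\|\Pi\|_p\le Cp^{3/2}/\log p,$$

so that $P(|W|>x)\le\exp\{-c(x\log x)^{2/3}\}$ for large $x$. On the other hand,

$$Ee^{i\pi W}=E(-1)^{\Pi(\Pi-1)/2}=e^{-\lambda}(\cos\lambda+\sin\lambda).$$

This vanishes at $\lambda=3\pi/4$, and $W$ is then not infinitely divisible. A statistic of order two can be written in the form (1.2) for every $m\ge2$. Thus, for each such $m$, Theorem 1 fails if the ratio in (A1) is merely bounded.

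*The series estimator.* The statistic (1.1) has order two. By Theorem 1, any limit of $(\hat\delta_N-b_N)/c_N$ satisfying (A1) is infinitely divisible. This holds for every basis, every $q(N)$, every law of $(X,Y)$ and all constants $b_N$ and $c_N>0$.

If $\hat\delta_N$ has finite positive variance, write the Hoeffding decomposition of the standardized estimator as $\sum a(\xi_i)+\sum_{i<j}b(\xi_i,\xi_j)$. The roots are the points of

$$\mathcal H=\Big\{x:\ a(x)^2+\int b(x,z)^2\nu(dz)>\rho^4\Big\}$$

and the pairs of points outside $\mathcal H$ with $b^2>\rho$. Condition (C4) is void, and (C1) and (C2) become

$$\iint_{\mathcal H^2}\Big|\int b(x,z)b(y,z)\,\nu(dz)\Big|\,\nu(dx)\,\nu(dy)\to0,$$

$$\int\nu\{x\in\mathcal H:|b(x,z)|>\varepsilon\}^2\,\nu(dz)\to0 .$$

In (2.14) we have $D_{\{x,y\}}F=b(x,y)$ and

$$Ee^{itD_xF}=\exp\Big\{ita(x)+\int\big(e^{itb(x,z)}-1\big)\nu(dz)\Big\}.$$

For every $W$ with mean zero and variance one that satisfies (A1), Theorem 2 therefore decides, from the kernels alone, whether $W$ is the limit of the standardized estimator. This answers Prakasa Rao's question for that class of limits. We give no criterion for limits with heavier tails.

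*Poisson chaos.* Every infinitely divisible law is a limit of (1.2), already for $m=1$. So among the laws satisfying (A1), the class of limits is the same for every order.

A Poisson process of finite intensity is a limit of binomial processes in total variation. By a diagonal argument, Theorem 1 therefore applies also to limits of sums of multiple Poisson integrals of bounded order. Within the class (A1), the closure in law of these sums consists exactly of the infinitely divisible laws. This settles the light-tailed part of the question of Herry et al. (2024).

## References

Adamczak, R. and P. Wolff (2015), Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order, *Probab. Theory Related Fields* **162**, 531–586.

Bhattacharya, B.B., S. Mukherjee and S. Mukherjee (2021), Asymptotic distribution of Bernoulli quadratic forms, *Ann. Appl. Probab.* **31**, 1548–1597.

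Cattaneo, M.D., R.K. Crump and M. Jansson (2014), Small bandwidth asymptotics for density-weighted average derivatives, *Econometric Theory* **30**, 176–200.

de Jong, P. (1990), A central limit theorem for generalized multilinear forms, *J. Multivariate Anal.* **34**, 275–289.

Döbler, C. and G. Peccati (2019), Quantitative CLTs for symmetric U-statistics using contractions, *Electron. J. Probab.* **24**, no. 5, 1–43.

Dynkin, E.B. and A. Mandelbaum (1983), Symmetric statistics, Poisson point processes, and multiple Wiener integrals, *Ann. Statist.* **11**, 739–745.

Gnedenko, B.V. and A.N. Kolmogorov (1954), *Limit Distributions for Sums of Independent Random Variables* (Addison-Wesley, Cambridge, MA).

Hall, P. (1984), Central limit theorem for integrated square error of multivariate nonparametric density estimators, *J. Multivariate Anal.* **14**, 1–16.

Herry, R., D. Malicet and G. Poly (2024), Limit distributions for polynomials with independent and identically distributed entries, arXiv:2412.06749.

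Hoeffding, W. (1948), A class of statistics with asymptotically normal distribution, *Ann. Math. Statist.* **19**, 293–325.

Jammalamadaka, S.R. and S. Janson (1986), Limit theorems for a triangular scheme of U-statistics with applications to inter-point distances, *Ann. Probab.* **14**, 1347–1358.

Keevash, P., N. Lifshitz, E. Long and D. Minzer (2024), Hypercontractivity for global functions and sharp thresholds, *J. Amer. Math. Soc.* **37**, 245–279.

Kwapień, S. (1987), Decoupling inequalities for polynomial chaos, *Ann. Probab.* **15**, 1062–1071.

Last, G. and M. Penrose (2018), *Lectures on the Poisson Process* (Cambridge University Press, Cambridge).

Last, G., M. Penrose, M. Schulte and C. Thäle (2014), Moments and central limit theorems for some multivariate Poisson functionals, *Adv. Appl. Probab.* **46**, 348–364.

Latała, R. (2006), Estimates of moments and tails of Gaussian chaoses, *Ann. Probab.* **34**, 2315–2331.

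Milesis, D. and G. Zheng (2026), Gamma approximation and Poisson–Gaussian invariance principle on Poisson chaos, arXiv:2609.02136.

O'Donnell, R. (2014), *Analysis of Boolean Functions* (Cambridge University Press, New York).

Peccati, G. and M.S. Taqqu (2011), *Wiener Chaos: Moments, Cumulants and Diagrams* (Springer, Milan).

Powell, J.L., J.H. Stock and T.M. Stoker (1989), Semiparametric estimation of index coefficients, *Econometrica* **57**, 1403–1430.

Prakasa Rao, B.L.S. (1995), Consistent estimation of density-weighted average derivative by orthogonal series method, *Statist. Probab. Lett.* **22**, 205–212.

Silverman, B. and T. Brown (1978), Short distances, flat triangles and Poisson limits, *J. Appl. Probab.* **15**, 815–825.

Zheng, G. (2026), Four-moment criteria for Poisson convergence on Poisson and Rademacher chaoses, arXiv:2608.12451.
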